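# Limits of gain bounds for constant gain least-mean-squares algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of constant gains for which the least-mean-squares (LMS) algorithm has bounded mean-squared error depends on the fourth-order moments of the design vector $h\in\mathbb R^m$. We study how much of this range can be guaranteed by a deterministic rule that knows the covariance and evaluates $n$ matrices $\mathbb E[hh^TPhh^T]$ exactly, choosing each $P$ adaptively. The design vectors are independent and identically distributed, with finite fourth moments and nonsingular covariance. With one matrix, the best rule loses exactly the factor $(1+\sqrt m)/2$ in the worst case. For every $n\ge2$ we determine the optimal loss within a factor of two; it has order $m^{1/(2n)}$. The upper bounds do not depend on the conditioning of the covariance, and the lower bounds already hold for white designs. We also find the best scale-invariant criterion that uses only the covariance and the matrix with $P=I$.

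## I. Introduction

Constant gain LMS is a basic tool of adaptive filtering and streaming regression, and its user must first choose a gain that keeps the error bounded. Classical rules for this choice involve only the covariance of the design vector [2], [3]. For independent and identically distributed (IID) data, the exact limit is a generalized eigenvalue involving all fourth-order moments [4]–[6]. Liu and Clark [1] give two sufficient conditions, each with an error bound. Their Theorem 1 searches for a Lyapunov matrix $P$ by semidefinite programming and uses the entire map $P\mapsto\mathbb E[hh^TPhh^T]$. Their Corollary 2 fixes $P=I$ and needs one fourth-moment matrix. The same matrix governs the usual step-size condition for least-squares stochastic gradient descent [7], [8].

However, these works do not determine how much gain is lost by using one matrix, or how many matrices are needed to recover it. On a data set, each matrix costs one pass and $O(m^2)$ storage, while the entire map has order $m^4$ entries. We answer both questions for IID designs and deterministic rules with exact moments. The choice $P=I$ can lose an arbitrarily large factor even for $m=2$. The inverse square root of the covariance loses at most $(1+\sqrt m)/2$, and no one-matrix rule does better. With $n$ matrices the optimal loss has order $m^{1/(2n)}$, so order $\log m$ matrices are necessary and sufficient to guarantee a fixed fraction of the exact limit. The main result is the lower bound, which allows arbitrary adaptive choices of $P$ and unlimited computation.

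Our upper bound uses Chebyshev polynomials, as does the analysis of the Lanczos method [9]. Logarithmic query lower bounds are known for spectral problems on general symmetric matrices [10], [11], and for Krylov-type iteration on nonnegative matrices with inexact products [12]. They do not apply here, because the hard operator must consist of the fourth moments of a random vector and every answer must be exact. We combine the resisting-oracle method [13] with subspaces on which given quadratic forms are scalar, a device from quantum error correction [14], [15]. Our result for $P=I$ rests on an identity for quantum Fisher information, conjectured by Tóth and Petz and proved by Yu [16].

Section II states and proves the bounds. Section III illustrates them, and Section IV lists the questions that remain.

## II. Gain Bounds of LMS

Consider the measurements and the recursion

$$z_k=h_k^T\theta^*+\epsilon_k,\qquad \hat\theta_k=\hat\theta_{k-1}-ah_k(h_k^T\hat\theta_{k-1}-z_k).\tag{1}$$

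Throughout, the $h_k$ are IID copies of a vector $h\in\mathbb R^m$ with finite fourth moments and $H=\mathbb E[hh^T]\succ0$. We call the law of $h$ a *design* and $H$ its covariance, with eigenvalues $\lambda_i$. The noise is IID $\mathcal N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$ and is independent of the $h_k$. The initial estimate is deterministic.

On symmetric matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$, define

$$\mathcal M(P)=\mathbb E[hh^TPhh^T],\qquad \mathcal A(P)=HP+PH,\qquad \mathcal K=\mathcal A^{-1}\mathcal M .$$

In this setting, [1, Thm. 1] states that if $P\succ0$ and $0<\chi<2/a$ satisfy

$$a\mathcal M(P)-\mathcal A(P)\preceq-\chi P,\tag{2}$$

then

$$\limsup_{k\to\infty}\mathbb E\|\hat\theta_k-\theta^*\|^2\le \frac{a\sigma_\epsilon^2\operatorname{tr}(PH)}{\chi\lambda_{\min}(P)}.\tag{3}$$

We recall some standard facts. Both $\mathcal M$ and $\mathcal A^{-1}(Z)=\int_0^\infty e^{-sH}Ze^{-sH}ds$ preserve positive semidefiniteness and positive definiteness. The map $\mathcal K$ is self-adjoint for the inner product $\langle X,\mathcal AY\rangle$. Its spectrum lies in $[0,1/a^*]$, where the *critical gain* $a^*$ is defined by

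$$\frac1{a^*}=\lambda_{\max}(\mathcal K)=\max_{X\ne0}\frac{\mathbb E(h^TXh)^2}{\langle X,\mathcal AX\rangle}.\tag{4}$$

If a linear map $\mathcal N$ has real spectrum and preserves positive semidefiniteness, the Collatz–Wielandt bound says that

$$Q\succ0,\quad \mathcal N(Q)\preceq sQ\quad\Longrightarrow\quad\lambda_{\max}(\mathcal N)\le s.\tag{5}$$

Indeed, an eigenvector $X$ lies between $\pm cQ$ for some $c$, so $\mathcal N^j(X)$ lies between $\pm cs^jQ$ for all $j$.

The critical gain is the known exact limit [4]–[6]. For $a<a^*$, the matrix $P=\sum_{j\ge0}(a\mathcal K)^jI$ satisfies $\mathcal A(P)-a\mathcal M(P)=2H$, so (2) holds for small $\chi$. For $a\ge a^*$, the self-adjoint map

$$\mathcal T(X)=\mathbb E[(I-ahh^T)X(I-ahh^T)]=X-a\mathcal A(X)+a^2\mathcal M(X)$$

has an eigenvalue at least one. The second moment of the error dominates $a^2\sigma_\epsilon^2\sum_{j<k}\mathcal T^j(H)$. Comparing the eigenvector with $\pm cH$ shows that this sum is unbounded.

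**Definition.** An *$n$-matrix rule* is a deterministic procedure that receives $H$, chooses symmetric matrices $P_1,\dots,P_n$, and returns $\hat a\ge0$. It learns $\mathcal M(P_j)$ as soon as it chooses $P_j$, and has no other information about the design. The rule is *safe* if $\hat a\le a^*$ for every design. Its *loss* is the supremum of $a^*/\hat a$ over all designs in $\mathbb R^m$. Let $L_n(m)$ be the infimum of the loss over safe $n$-matrix rules.

Let $T_n$ be the Chebyshev polynomial of degree $n$, and let $\rho_n(m)\ge1$ solve $T_n(2\rho-1)=\sqrt m$. Explicitly,

$$\rho_n(m)=\frac{\zeta+2+\zeta^{-1}}4,\qquad \zeta=\big(\sqrt m+\sqrt{m-1}\big)^{1/n}.\tag{6}$$

Thus $\rho_1(m)=(1+\sqrt m)/2$. From (6) and the inequality $T_n(x)\ge x^n$ for $x\ge1$,

$$\tfrac14m^{1/(2n)}\le\rho_n(m)\le m^{1/(2n)}.$$

**Theorem 1.** *Let $Q_0=H^{-1/2}$, and for $1\le j\le n$ let $Q_j$ solve $HQ_j+Q_jH=\mathcal M(Q_{j-1})$. Define*

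$$\hat a_n=\sup\{b>0:\ b\,\mathcal K(Q)\preceq Q\text{ for some }Q\succ0\text{ in }\operatorname{span}(Q_0,\dots,Q_{n-1})\}.\tag{7}$$

*This is an $n$-matrix rule, and every design satisfies*

$$a^*/\rho_n(m)\le\hat a_n\le a^*.$$

*If $(b,Q)$ is feasible in (7) and $0<a<b$, then (2) and (3) hold with*

$$P=\mathcal K(Q),\qquad \chi=(1-a/b)\,\lambda_{\min}\big(P^{-1}\mathcal M(Q)\big).$$

*Proof:* The matrices $\mathcal M(Q_0),\dots,\mathcal M(Q_{n-1})$ determine $\mathcal M$ and $\mathcal K$ on the span in (7). The bound $\hat a_n\le a^*$ follows from (5).

In an eigenbasis of $H$, every symmetric $X$ satisfies

$$\|H^{1/4}XH^{1/4}\|_F^2=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,X_{ij}^2\le\tfrac12\langle X,\mathcal AX\rangle.\tag{8}$$

Put $p(x)=T_n(2a^*x-1)$ and $X=p(\mathcal K)Q_0$. Since $|p|\le1$ on the spectrum of $\mathcal K$, self-adjointness gives

$$\langle X,\mathcal AX\rangle\le\langle Q_0,\mathcal AQ_0\rangle=2m.$$

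By (8), $H^{1/4}XH^{1/4}\preceq\sqrt m\,I$, that is, $X\preceq\sqrt m\,Q_0$.

Fix $s>\rho_n(m)/a^*$, so that $p(s)>\sqrt m$. The polynomial $f(x)=(p(s)-p(x))/(s-x)$ has degree $n-1$. Hence $Q=f(\mathcal K)Q_0$ lies in the span in (7), and

$$W:=sQ-\mathcal K(Q)=p(s)Q_0-X\succ0.$$

Since $s>\lambda_{\max}(\mathcal K)$, we have $Q=\sum_{j\ge0}s^{-j-1}\mathcal K^j(W)\succ0$. Thus $b=1/s$ is feasible, which proves $\hat a_n\ge a^*/\rho_n(m)$.

Finally, let $(b,Q)$ be feasible and $P=\mathcal K(Q)\succ0$. Applying $\mathcal M$ to $bP\preceq Q$ gives $b\mathcal M(P)\preceq\mathcal M(Q)=\mathcal A(P)$. Therefore

$$a\mathcal M(P)-\mathcal A(P)\preceq-(1-a/b)\mathcal M(Q)\preceq-\chi P.$$

Here $\chi>0$, and $\chi\le1/a$ because $0\preceq\mathcal T(P)\preceq(1-a\chi)P$. $\square$

For one matrix, the rule needs no semidefinite programming:

$$\hat a_1=1\big/\lambda_{\max}\big(H^{1/4}Q_1H^{1/4}\big).$$

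The next theorem limits all other rules.

**Theorem 2.** *The following bounds hold even if safety and loss refer only to zero-mean, finitely supported designs with $H=I$.*

*(i) Every safe one-matrix rule has loss at least $(1+\sqrt m)/2$.*

*(ii) If $q\ge1$ is an integer and $m\ge(2q+2)^n$, every safe $n$-matrix rule has loss at least*

$$\frac{\sqrt q+2+1/\sqrt q}{4}.$$

*Proof:* For a finitely supported nonnegative measure $\nu$ on $\mathbb R^m$, write

$$\mathcal N_\nu(P)=\int(x^TPx)\,xx^T\,d\nu(x).$$

This map is self-adjoint, has nonnegative spectrum, and preserves positive semidefiniteness. Let $\mathcal G(P)=\operatorname{tr}(P)I+2P$ be the map $\mathcal M$ of a standard Gaussian vector. Its largest eigenvalue is $m+2$.

*Step 1: From measures to designs.* We claim that for every $\nu$ there is a zero-mean, finitely supported design with $H=I$ and $\mathcal M=\mathcal G+\mathcal N_\nu$.

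Let $\mathcal C$ be the cone of finite nonnegative combinations of the vectors $\phi(x)=(1,x^{\otimes2},x^{\otimes4})$, regarded as a subset of its linear span. The Gaussian mean $g$ of $\phi$ is interior to $\mathcal C$. Otherwise a separating functional would give a nonzero nonnegative polynomial with nonpositive Gaussian mean.

The vector

$$w=\Big(0,0,\int x^{\otimes4}d\nu\Big)=\lim_{R\to\infty}R^{-4}\int\phi(Rx)\,d\nu$$

lies in the closure of $\mathcal C$. Hence $g+w\in\mathcal C$, which gives a finitely supported probability law with the required moments. Multiplying by an independent random sign makes the mean zero and proves the claim.

Applying the claim to $t\nu$, with $t>0$, gives a design for which (4) yields

$$t\lambda_{\max}(\mathcal N_\nu)\le 2/a^*\le t\lambda_{\max}(\mathcal N_\nu)+m+2.$$

Now fix numbers $u,u'$. Suppose that for every $t$ we can find measures $\nu,\nu'$ with

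$$\lambda_{\max}(\mathcal N_\nu)\le u,\qquad\lambda_{\max}(\mathcal N_{\nu'})\ge u',$$

such that the rule receives identical answers from $\mathcal G+t\mathcal N_\nu$ and $\mathcal G+t\mathcal N_{\nu'}$. Safety on the second design forces $\hat a\le2/(tu')$. The loss on the first is then at least $tu'/(tu+m+2)$. Letting $t\to\infty$ shows that the loss is at least $u'/u$.

*Step 2: One matrix.* The case $m=1$ is trivial, so let $m\ge2$. Let $P$ be the matrix that the rule chooses when $H=I$. If $v^TPv=0$ for some unit vector $v$, then $\nu=0$ and $\nu'=\delta_v$ give infinite loss.

Otherwise $P$ is definite. After multiplying it by a nonzero scalar and changing orthonormal coordinates, we may assume that $P$ is diagonal, $P\succeq I$ and $P_{11}=1$. Set

$$D=\operatorname{diag}\Big(\frac1{\sqrt m},\frac1{m+\sqrt m},\dots,\frac1{m+\sqrt m}\Big),\qquad \operatorname{tr}D=1,\quad\operatorname{tr}D^2=\frac2{m+\sqrt m}.$$

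Let $\xi$ have coordinates $\pm\sqrt{D_{ii}}$ with independent fair signs. Let $\xi'$ equal the coordinate vector $e_i$ with probability $D_{ii}$. Both are unit vectors with second moment $D$. The laws $\nu$ of $P^{-1/2}\xi$ and $\nu'$ of $P^{-1/2}\xi'$ therefore satisfy

$$\mathcal N_\nu(P)=\mathcal N_{\nu'}(P)=P^{-1}D.$$

The measure $\nu'$ has mass $1/\sqrt m$ at $e_1$, so we may take $u'=1/\sqrt m$. Since $\xi^TD\xi=\operatorname{tr}D^2$ surely,

$$\mathcal N_\nu(PD)=\operatorname{tr}(D^2)\,P^{-1}D\preceq\operatorname{tr}(D^2)\,PD.$$

By (5) we may take $u=\operatorname{tr}D^2$. Then $u'/u=(1+\sqrt m)/2$, which proves (i).

*Step 3: A forest built in response to the rule.* Any quadratic form on a Euclidean space of dimension $2d$ equals $c\|x\|^2$, for some $c$, on some subspace of dimension $d$ (cf. [15]). To see this, take orthonormal eigenvectors $e_1,\dots,e_{2d}$ in increasing order of eigenvalue, and let $c$ be the $d$th eigenvalue. Each plane $\operatorname{span}(e_i,e_{d+i})$ contains a unit vector on which the form equals $c$. These $d$ vectors span the required subspace.

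Fix $t>0$. Put $r=\sqrt q$ and $d_j=(2q+2)^{n-j}$, and choose a subspace $V_0$ of dimension $d_0$. When the rule submits $P_j$, carry out round $j$:

1. Choose $U_j\subset V_{j-1}$ of dimension $d_{j-1}/2=(q+1)d_j$ on which $x^TP_jx=c_j\|x\|^2$. Choose any $V_j\subset U_j$ of dimension $d_j$.
2. Choose orthonormal bases $C_j$ of $U_j\cap V_j^\perp$ and $J_j$ of $V_{j-1}\cap U_j^\perp$. The vectors in $C_j\cup J_j$ have *level* $j$. Note that $|C_j|=qd_j$.
3. If $j\ge2$, assign to each vector of level $j$ exactly $q$ *children* in $C_{j-1}$, with no child shared. This is possible because level $j$ has at most $d_{j-1}$ vectors.

After round $n$, let $y_*$ be a unit vector spanning $V_n$. Give it level $n+1$, and make the $q$ vectors of $C_n$ its children. The vectors of all levels form an orthonormal basis of $V_0$, arranged as a forest.

Attach a measure $\nu_x$ to each basis vector $x$. If $x$ has a parent $y$, let $\nu_x$ put mass $(1+r)/2$ at each of the two unit vectors

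$$\frac{\sqrt r\,x\pm y}{\sqrt{1+r}}.$$

Its second moment is $rxx^T+yy^T$. If $x$ has no parent, let $\nu_x=r\delta_x$. Put $\nu=\sum_x\nu_x$.

*Step 4: Each answer is determined in its own round.* The basis vectors in $U_j$ are those of $C_j$ and those of level greater than $j$. Their measures are supported on the unit sphere of $U_j$, where the form $P_j$ equals $c_j$.

Write $\Pi$ for orthogonal projection. The second moments of these measures sum to $r\Pi_{U_j}+q\Pi_{V_j}$, because every vector of level greater than $j$ has exactly $q$ children, all in $U_j$. Consequently,

$$\mathcal N_\nu(P_j)=\sum_{x\notin U_j}\mathcal N_{\nu_x}(P_j)+c_j\big(r\Pi_{U_j}+q\Pi_{V_j}\big).\tag{9}$$

The sum runs over $J_j$ and the levels below $j$. All measures in it are fixed by the end of round $j$, so (9) does not depend on later rounds. We can therefore answer $\mathcal G(P_j)+t\mathcal N_\nu(P_j)$ before seeing $P_{j+1}$. Since the rule is deterministic, this exchange is exactly its run on the final map $\mathcal G+t\mathcal N_\nu$.

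*Step 5: Two indistinguishable designs.* Obtain $\nu'$ from $\nu$ by replacing $\nu_x$ with $r\delta_x+\delta_{y_*}$ for each $x\in C_n$. The old and new pieces have the same second moment. Both lie on the unit sphere of $U_n$, where all the forms $P_1,\dots,P_n$ are constant. Hence $\mathcal N_{\nu'}(P_j)=\mathcal N_\nu(P_j)$ for every $j$. As $\nu'$ has mass $r+q$ at $y_*$, we may take $u'=r(1+r)$.

To bound $\mathcal N_\nu$, let $Q$ have eigenvalue $r^j$ on the vectors of level $j$ and eigenvalue one on $V_0^\perp$. Put $\beta=2r/(1+r)\ge1$. For $x$ of level $j$, the form $Q$ is constant on the support of $\nu_x$. Its value is $\beta r^j$ if $x$ has a parent, and $r^j$ otherwise.

Thus $\mathcal N_\nu(Q)$ is diagonal in our basis and vanishes on $V_0^\perp$. A vector of level $j$ receives contributions from its own measure and from at most $q$ children, so its diagonal entry is at most

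$$r\cdot\beta r^j+q\cdot\beta r^{j-1}=2r\beta\cdot r^j.$$

By (5) we may take $u=2r\beta=4r^2/(1+r)$. Then $u'/u=(1+r)^2/(4r)$, which proves (ii). $\square$

Together, the two theorems give the optimal loss.

**Corollary 3.** *For every $m\ge1$ and $n\ge2$,*

$$L_1(m)=\frac{1+\sqrt m}2,\qquad 2^{-1/2-1/n}\rho_n(m)\le L_n(m)\le\rho_n(m).$$

*In particular, for $\alpha>1$, a safe rule with loss at most $\alpha$ needs at least $\ln m/(2\ln(8\alpha))$ matrices, and $\lceil\ln(4m)/(4\operatorname{arccosh}\sqrt\alpha)\rceil$ matrices suffice.*

*Proof:* Theorems 1 and 2(i) give $L_1$ and the upper bound. For the lower bound, put $\gamma=2^{1/2+1/n}\le2$. In (6) we have $m^{1/(2n)}\le\zeta\le2^{1/n}m^{1/(2n)}$.

If $m^{1/n}<4$, then $\rho_n\le(\zeta+3)/4\le\frac54\,2^{1/n}\le\gamma$, and the trivial bound $L_n\ge1$ suffices.

Otherwise take $q=\lfloor m^{1/n}/2\rfloor-1\ge1$ and $r=\sqrt q$. Then

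$$2q+2\le m^{1/n}<2(q+2)\le2(r+1/r)^2.$$

Hence $\zeta\le\gamma(r+1/r)$, while $2+\zeta^{-1}\le5/2\le2\gamma$. Adding these and using Theorem 2(ii) gives $\rho_n\le\gamma L_n$.

The last sentence follows from $L_n\ge m^{1/(2n)}/8$ and $\rho_n\le\cosh^2\big(\ln(4m)/(4n)\big)$. $\square$

We now return to the data used in [1, Cor. 2], namely $H$ and $F=\mathcal M(I)$. That corollary admits the gains below

$$a_I=2\lambda_{\min}(F^{-1}H).$$

Define $\mathcal B(X)=(F^{-1}X+XF^{-1})/2$ and

$$a_F=\lambda_{\min}(\mathcal B\mathcal A)=\min_{X\ne0}\frac{\langle X,\mathcal AX\rangle}{\langle X,\mathcal B^{-1}X\rangle}.\tag{10}$$

Call a function of $(H,F)$ *scale-invariant* if it is unchanged when both matrices are multiplied by the same $p\in(0,1]$. This scaling corresponds to replacing $h$ by zero with probability $1-p$, which does not change $a^*$. Both $a_I$ and $a_F$ are scale-invariant.

**Theorem 4.** *Let $H,F\succ0$, let $\tau=\operatorname{tr}(HF^{-1}H)$, and let $\kappa$ be the condition number of $H$.*

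*(i) Every design with these two matrices has $a^*\ge a_F$. If $\tau<1$, such designs exist and the infimum of their critical gains is at most $a_F/(1-\tau)$. Consequently, $a_F$ is the largest safe scale-invariant function of $(H,F)$.*

*(ii) We have*

$$1\le\frac{a_F}{a_I}\le\frac{1+\kappa}{2\sqrt\kappa}.$$

*The ratio is one if $H$ and $F$ commute. For every $H$, the right side is the supremum of the ratio over designs with covariance $H$.*

*Proof:* (i) Inequality (11) below and its equality case are a form of Yu's theorem [16]; we include a direct argument. Given $X$, put $Z=\mathcal M(X)$. Reading $h/\|h\|$ as zero at $h=0$, we have

$$0\le\mathbb E\Big\|(h^TXh)\frac h{\|h\|}-\|h\|ZF^{-1}h\Big\|^2=\langle X,Z\rangle-\langle Z,\mathcal BZ\rangle.$$

Therefore

$$\mathbb E(h^TXh)^2\le2\langle X,Z\rangle-\langle Z,\mathcal BZ\rangle\le\langle X,\mathcal B^{-1}X\rangle,\tag{11}$$

and (4) gives $a^*\ge a_F$.

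For any symmetric $Z$, diagonalizing $F^{-1/2}ZF^{-1/2}$ gives vectors $v_i$ and numbers $s_i$ with

$$F=\sum_iv_iv_i^T,\quad Z=\sum_is_iv_iv_i^T,\quad ZF^{-1}v_i=s_iv_i,\quad\sum_is_i^2\|v_i\|^2=\operatorname{tr}(ZF^{-1}Z).\tag{12}$$

Let $X$ attain (10), and apply (12) to $Z=\mathcal B^{-1}X$. Then $v_i^TXv_i=s_i\|v_i\|^2$. The measure $\nu$ with masses $\|v_i\|^2$ at the unit vectors $v_i/\|v_i\|$ thus has second moment $F$, and

$$\int(x^TXx)^2d\nu=\langle X,\mathcal B^{-1}X\rangle.$$

Fix $\eta\in(\tau,1)$ and a large $R$. We build a design from two parts.

- Dilate $\nu$ by $R$ and multiply its masses by $(1-\eta)R^{-4}$. This part contributes $(1-\eta)R^{-2}F$ to the covariance and $(1-\eta)F$ to $\mathcal M(I)$.
- Apply (12) afresh to $H'=H-(1-\eta)R^{-2}F\succ0$, and put mass $s_i^2\|v_i\|^2/\eta$ at $\sqrt{\eta/s_i}\,v_i/\|v_i\|$. This part contributes $H'$ to the covariance and $\eta F$ to $\mathcal M(I)$.

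The total mass tends to $\tau/\eta<1$ as $R\to\infty$, so we can place the remaining mass at zero. The resulting design has the matrices $H$ and $F$. Its first part gives $a^*\le a_F/(1-\eta)$ by (4). Now let $\eta\downarrow\tau$.

Scaling $(H,F)$ by $p$ replaces $\tau$ by $p\tau$. A safe scale-invariant function is therefore at most $a_F/(1-p\tau)$ for all small $p$, and hence at most $a_F$.

(ii) By (10),

$$\frac1{a_F}=\max_{Z\ne0}\frac{\langle Z,\mathcal A^{-1}Z\rangle}{\operatorname{tr}(ZF^{-1}Z)}.\tag{13}$$

Since $4/(\lambda_i+\lambda_j)\le1/\lambda_i+1/\lambda_j$, the numerator is at most $\frac12\operatorname{tr}(ZH^{-1}Z)$. Also $H^{-1}\preceq(2/a_I)F^{-1}$, so $a_F\ge a_I$. If $H$ and $F$ commute, testing (10) on $X=vv^T$ for common eigenvectors $v$ gives equality.

For the other bound, choose a unit vector $v$ with $v^TH^{-1}v=(2/a_I)v^TF^{-1}v$. Let $Y,Y'$ be independent, each equal to $\lambda_{\max}(H)/\lambda_i$ with probability the squared $i$th coordinate of $v$ in an eigenbasis of $H$. Taking $Z=vv^T$ in (13) gives

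$$\frac{a_I}{a_F}\ge\frac{\mathbb E[2YY'/(Y+Y')]}{\mathbb EY}.\tag{14}$$

The harmonic mean is concave in each argument. Replacing the law of $Y$ by the law on $\{1,\kappa\}$ with the same mean therefore cannot increase the right side. If that law has probabilities $p_0$ and $p_1$, the right side becomes

$$\frac{p_0^2+\kappa p_1^2+\frac{4\kappa}{1+\kappa}p_0p_1}{p_0^2+\kappa p_1^2+(1+\kappa)p_0p_1}\ \ge\ \frac{2\sqrt\kappa+\frac{4\kappa}{1+\kappa}}{2\sqrt\kappa+1+\kappa}=\frac{2\sqrt\kappa}{1+\kappa}.$$

Here we used $p_0^2+\kappa p_1^2\ge2\sqrt\kappa\,p_0p_1$, with equality when $p_0=\sqrt\kappa\,p_1$.

For sharpness, choose $v$ giving this extremal law and put $F=c(vv^T+\delta I)$. The ratio $a_F/a_I$ does not depend on $c$, and for large $c$ a design exists by (i). As $\delta\to0$, the map $\mathcal B^{-1}/c$ tends to $X\mapsto(v^TXv)vv^T$. Hence

$$\frac1{ca_F}\to\langle vv^T,\mathcal A^{-1}(vv^T)\rangle,\qquad \frac2{ca_I}\to v^TH^{-1}v.$$

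So $a_I/a_F$ tends to the right side of (14), which equals $2\sqrt\kappa/(1+\kappa)$. $\square$

**Remark 1.** Table I compares the criteria. By Step 1 of the proof of Theorem 2, $a^*$ can be arbitrarily small when $H=I$. This is why the rules that use only the covariance are not safe.

*Table I. Worst-case loss for IID designs.*

| Information used | Criterion | Loss |
|---|---|---|
| $H$ | [2], [3] | not safe |
| $H$, $\mathcal M(I)$ | [1, Cor. 2], or any other safe rule | unbounded already for $m=2$ (Example 1) |
| $H$, $\mathcal M(H^{-1/2})$ | $\hat a_1$ | $(1+\sqrt m)/2$, optimal |
| $H$, $n$ matrices | $\hat a_n$ | at most $\rho_n(m)$, optimal within a factor of 2 |
| $H$, all of $\mathcal M$ | [1, Thm. 1], [4]–[6] | $1$ |

**Remark 2.** One evaluation of (2) verifies any gain below $a^*$ once a suitable $P$ is known. Theorem 2 measures the cost of finding that $P$. It applies to every deterministic solver that accesses the design only through $H$ and evaluations of $\mathcal M$. It also rules out replacing (3) by some other finite error bound at the larger gains, because one of the two indistinguishable designs has unbounded error there.

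## III. Numerical examples

The first example shows why the choice $P=I$ must be abandoned to obtain a bounded loss. The second revisits designs considered in [1].

**Example 1.** Let $N\ge2$. Take $h=(\pm\sqrt N,\pm1)^T$ with probability $N^{-2}$ and $h=(\pm1,0)^T$ otherwise, with independent fair signs. Then

$$H=\operatorname{diag}\big(1+N^{-1}-N^{-2},\,N^{-2}\big),\qquad F=\operatorname{diag}\big(2+N^{-1}-N^{-2},\,(N+1)N^{-2}\big).$$

Thus $a_F=a_I=2/(N+1)$, and $\tau\to1/2$ as $N\to\infty$. By Theorem 4(i), every safe function of $(H,F)$, scale-invariant or not, returns at most $(4+o(1))/N$.

On the other hand, $h^TQ_0h$ is at most $2N$ on the first event and at most $1$ on the second. This gives $\mathcal M(Q_0)\preceq\operatorname{diag}(3,2/N)$ and $Q_1\preceq\frac32Q_0$. Hence $a^*\ge\hat a_1\ge2/3$ for every $N$.

**Example 2.** For a zero-mean Gaussian design, $\mathcal M(P)=\operatorname{tr}(HP)H+2HPH$. Writing $\lambda=\lambda_{\max}(H)$, we obtain

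$$a_I=\frac2{\operatorname{tr}H+2\lambda},\qquad\hat a_1=\frac2{\sqrt\lambda\operatorname{tr}H^{1/2}+2\lambda}.$$

For $m=2$, the matrices $Q_0=H^{-1/2}$ and $Q_1=\frac12\operatorname{tr}(H^{1/2})I+H^{1/2}$ span all functions of $H$. Their span contains $\sum_{j\ge0}(b\mathcal K)^jI$ for every $b<a^*$, so $\hat a_2=a^*$.

*Table II. Gaussian designs with the covariances of [1, Examples 1A–1C].*

| Eigenvalues of $H$ | $a_I=a_F$ | $\hat a_1$ | $\hat a_2=a^*$ |
|---|---|---|---|
| $1,\ 1$ | 0.500 | 0.500 | 0.500 |
| $1,\ 4$ | 0.154 | 0.143 | 0.161 |
| $0.5,\ 1.5$ | 0.400 | 0.373 | 0.423 |

Table II shows that $\hat a_1$, although optimal in the worst case, can be smaller than $a_I$ on a particular design. Few matrices are needed even in high dimension. Since $T_3(3)=99$, three matrices guarantee half of the critical gain for every design with $m\le9801$.

## IV. Conclusion and future work

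For IID designs, a deterministic rule with $n$ exact fourth-moment matrices must lose a factor of order $m^{1/(2n)}$ in the gain in the worst case. The rule (7) attains this order for every nonsingular covariance and supplies a Lyapunov matrix for the error bound (3). With the two matrices of [1, Cor. 2], scale-invariant criteria can improve the gain by a factor of up to $(1+\kappa)/(2\sqrt\kappa)$, and no further.

Three questions remain open. The exact value of $L_n(m)$ for $n\ge2$ is not determined. For loss $1+\varepsilon$, Theorem 1 uses $O(\varepsilon^{-1/2}\log m)$ matrices, and our lower bound matches only the dependence on $m$. Finally, Theorem 2 does not cover rules that choose their matrices at random.
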